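\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\cE{\mathcal E}\def\cL{\mathcal L}
\def\xb{\mathbf x}\def\yb{\mathbf y}\def\zb{\mathbf z}\def\wb{\mathbf w}
\def\rb{\mathbf r}\def\ub{\mathbf u}\def\vb{\mathbf v}\def\hb{\mathbf h}
\def\gb{\mathbf g}\def\cb{\mathbf c}\def\eb{\mathbf e}\def\bbb{\mathbf b}
\def\Ab{\mathbf A}\def\Db{\mathbf D}\def\Hb{\mathbf H}\def\Ib{\mathbf I}
\def\Jb{\mathbf J}\def\Ub{\mathbf U}\def\Vb{\mathbf V}\def\Wb{\mathbf W}
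\def\bphi{\bm\phi}\def\btheta{\bm\theta}\def\bGamma{\bm\Gamma}
\def\zero{\mathbf 0}\def\lip{\ell_{\mathrm{Lip}}}

\title{A Short Proof of the Regret Bound for Neural-LinUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret theorem of Xu, Wen, Zhao and Gu for Neural-LinUCB, a
contextual bandit algorithm that explores only in the last layer of a deep ReLU
network. We give a short, self-contained proof, with a smaller error term and
with $m\ge 80L/\delta$ as the only condition on the width. The proof uses the
Cauchy--Schwarz inequality, the elliptical potential lemma, and one variance
computation at initialization. It needs no confidence set, no linearization of
the network, and no convergence to the neural tangent kernel. It also shows
that the Lipschitz constant in the theorem is at least $\sqrt m/4$, so widening
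the network does not turn the theorem into an $\tilde O(\sqrt T)$ guarantee.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly picks one of $K$ arms, each
described by a feature vector, and sees a noisy reward for that arm alone. Upper
confidence bound (UCB) methods are well understood when the mean reward is
linear in the features \citep{chu,abbasi}. For nonlinear rewards one can fit a
neural network, and explore either over all of its weights \citep{zhou} or, far
more cheaply, over its last layer \citep{riquelme}.

\citet{xu} analyzed the second approach under the name Neural-LinUCB. Their
Theorem~4.4 bounds the regret by a linear bandit term plus a term proportional
to $\lip\|\rb-\tilde\rb\|_{\Hb^{-1}}$.\footnote{All references to statements in
\citet{xu} are to the arXiv version of December 2020.} Here $\rb-\tilde\rb$
lists the prediction errors of the network, $\Hb$ is the neural tangent kernel
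(NTK) matrix, and $\lip$ is a Lipschitz constant of the network gradient. Their
argument has eleven lemmas. It represents the rewards through NTK concentration
\citep{arora}, follows gradient descent using perturbation bounds for wide
networks \citep{allenzhu,cao}, and builds a biased confidence ellipsoid from a
self-normalized martingale inequality \citep{abbasi}.

In this paper we show that all three steps can be dropped. Their purpose is to
control prediction errors, but the bound already contains a norm of those
errors. The arm selection rule therefore gives a deterministic regret inequality
directly. It remains only to compare its coefficient with $\lip$, which we do by
examining the gradient of one layer at one pair of inputs.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove the theorem of \citet{xu} from first principles. For a network of
depth $L$ and width $m$, we reduce the factor $L^3d^{5/2}m^{-1/6}$ in its second
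term to $\sqrt{L/m}$ and remove the logarithms from that term.
\item We remove the condition on the step size. Under a condition on the
regularizer that the original proof also uses, our argument covers any way of
training the hidden layers.
\item We identify two limits of the theorem. The constant $\lip$ must grow with
the width, and the training rule, exactly as specified, never moves the weights.
The $\tilde O(\sqrt T)$ rate that \citet{xu} infer from the theorem fails in
general (Remark~\ref{rem:rate}), and we do not claim it.
\end{itemize}

\subsection{Additional related work}

\citet{bui} and \citet{oh} adapt the analysis of \citet{xu} to variance-aware
and dueling bandits. Both keep the NTK linearization and the confidence sets,
and we know of no earlier proof that avoids them. \citet{deb} showed that the
regret bounds of NeuralUCB and Neural Thompson Sampling can be $\Omega(T)$.
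Remark~\ref{rem:rate} is in the same spirit, although the cause is different.

Two of our ingredients are known, and we reprove both. The elliptical potential
lemma is taken from \citet{abbasi}. The fact that the ReLU gates in a Jacobian
may be replaced by independent fair coins, by sign symmetry, is due to
\citet[Proposition~2]{hanin}, who also compute moments of the resulting matrix
products.

\medskip\noindent\textbf{Notation.} Let $[k]=\{1,\dots,k\}$ and
$\|\xb\|_{\Ab}=(\xb^\top\Ab\xb)^{1/2}$. The symbol $\|\cdot\|_2$ is the
Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write
$(\xb;\yb)$ for two stacked column vectors.

\section{Preliminaries}

We recall the setting of \citet{xu}.

\subsection{Contextual bandits}

Fix feature vectors $\xb_{t,k}\in\RR^d$ for rounds $t\in[T]$ and arms $k\in[K]$,
where $K\ge2$. In round $t$ the learner sees $\xb_{t,1},\dots,\xb_{t,K}$, pulls
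an arm $a_t$, and receives $\hat r_t=r(\xb_{t,a_t})+\xi_t$. The unknown function
$r$ takes values in $[0,1]$, and $\xi_t$ is independent, centered,
$\nu$-subGaussian noise. Let $\Delta_t=r(\xb_{t,a_t^*})-r(\xb_{t,a_t})$, where
$a_t^*$ is a best arm of round $t$. The regret is $R_T=\EE\sum_{t=1}^T\Delta_t$.
The expectation is over the noise, with the network initialization held fixed.

\subsection{Deep neural networks}

Let $L\ge2$, let $m$ and $d$ be even, and let $\sigma(s)=\max\{0,s\}$. The
network is $f(\xb;\btheta,\wb)=\btheta^\top\bphi(\xb;\wb)$, where
\[
\bphi(\xb;\wb)=\sqrt m\,\sigma\big(\Wb_L\,\sigma(\Wb_{L-1}\cdots
\sigma(\Wb_1\xb)\cdots)\big)\in\RR^d .
\]
Here $\Wb_1\in\RR^{m\times d}$, $\Wb_L\in\RR^{d\times m}$, the other matrices
are $m\times m$, and $\wb$ collects all their entries. Derivatives are computed
by the chain rule with $\dot\sigma(s)=\mathbf 1\{s\ge0\}$. We discuss the value
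at zero in Remark~\ref{rem:conv}.

\section{Deep Representation and Shallow Exploration}

Neural-LinUCB runs ridge regression on the features
$\bphi_{t,k}=\bphi(\xb_{t,k};\wb_{t-1})$. It starts from $\Ab_0=\lambda\Ib$,
$\bbb_0=\zero$ and $\wb_0=\wb^{(0)}$. In round $t$ it pulls
\begin{equation}\label{eq:ucb}
a_t\in\argmax_{k\in[K]}\Big\{\btheta_{t-1}^\top\bphi_{t,k}
+\alpha_t\|\bphi_{t,k}\|_{\Ab_{t-1}^{-1}}\Big\}
\end{equation}
and sets
\[
\Ab_t=\Ab_{t-1}+\bphi_{t,a_t}\bphi_{t,a_t}^\top,\qquad
\bbb_t=\bbb_{t-1}+\hat r_t\bphi_{t,a_t},\qquad
\btheta_t=\Ab_t^{-1}\bbb_t .
\]
The hidden layers are retrained every $H$ rounds. If $t=qH$, then $\wb_t$ is the
result of $n$ gradient steps of size $\eta_q$, started at $\wb^{(0)}$, on
\begin{equation}\label{eq:loss}
\cL_q(\wb)=\sum_{i=1}^{qH}\big(\btheta_i^\top\bphi(\xb_{i,a_i};\wb)-\hat r_i\big)^2 .
\end{equation}
In all other rounds $\wb_t=\wb_{t-1}$. Throughout, $G$ denotes any upper bound
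on the norms $\|\bphi_{t,a_t}\|_2$.

\medskip\noindent\textbf{Initialization.} The weights $\wb^{(0)}$ are
$\Wb_l=\diag(\Ub_l,\Ub_l)$ for $l<L$ and $\Wb_L=[\Vb,\,-\Vb]$. The entries of
$\Ub_l$, $\Vb$ and $\btheta_0$ are independent, with laws $N(0,4/m)$,
$N(0,2/m)$ and $N(0,1/d)$ respectively.

\section{Main Theory}

We use the three assumptions of \citet{xu}.

\begin{assumption}\label{as:x}
Each $\xb_{t,k}$ is a unit vector whose first and second halves are equal.
\end{assumption}

At initialization, the two halves then stay equal through the first $L-1$ layers
and cancel in layer $L$. Hence $\bphi(\xb_{t,k};\wb^{(0)})=\zero$.

\begin{assumption}\label{as:lip}
The Jacobian $\gb(\xb)=\frac{\partial\bphi}{\partial\wb}(\xb;\wb^{(0)})$
satisfies $\|\gb(\xb)-\gb(\xb')\|_2\le\lip\|\xb-\xb'\|_2$ for any two of the
$TK$ feature vectors.
\end{assumption}

This is a condition on the random point $\wb^{(0)}$. We will exhibit one event
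of probability at least $1-\delta$ on which our bounds hold for every $\lip$
that satisfies it.

The last assumption concerns the NTK \citep{jacot}. Put
$\Sigma^{(0)}(\xb,\yb)=\tilde\Sigma^{(0)}(\xb,\yb)=\xb^\top\yb$ and
\[
\Sigma^{(l)}(\xb,\yb)=2\EE[\sigma(u)\sigma(v)],\qquad
\tilde\Sigma^{(l)}(\xb,\yb)=2\tilde\Sigma^{(l-1)}(\xb,\yb)\,
\EE[\dot\sigma(u)\dot\sigma(v)]+\Sigma^{(l)}(\xb,\yb),
\]
where $(u,v)$ is centered Gaussian with covariance given by the kernel
$\Sigma^{(l-1)}$ on the pair $\xb,\yb$. Let $\Hb\in\RR^{TK\times TK}$ be the
matrix of $(\tilde\Sigma^{(L)}+\Sigma^{(L)})/2$ on the feature vectors.

\begin{assumption}\label{as:ntk}
The matrix $\Hb$ is positive definite.
\end{assumption}

In particular, the feature vectors are distinct. The only other property of
$\Hb$ that we need is its diagonal. For a unit vector $\xb$, induction gives
$\Sigma^{(l)}(\xb,\xb)=1$ and $\tilde\Sigma^{(l)}(\xb,\xb)=l+1$, so
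\begin{equation}\label{eq:diag}
\Hb_{ii}=(L+2)/2\le L .
\end{equation}

As in \citet{xu}, the vectors $\rb,\tilde\rb\in\RR^{TK}$ list the mean rewards
$r_{t,k}=r(\xb_{t,k})$ and the predictions
$\tilde r_{t,k}=f(\xb_{t,k};\btheta_{t-1},\wb_{t-1})=\btheta_{t-1}^\top\bphi_{t,k}$.
We can now state the result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:x}, \ref{as:lip} and \ref{as:ntk} hold, let
$\delta\in(0,1)$, and let $m\ge80L/\delta$. Run Neural-LinUCB with any
$\lambda>0$, any $0\le\alpha_1\le\dots\le\alpha_T$, and any $H$, $n$ and
$\eta_q$. With probability at least $1-\delta$ over the initialization,
\begin{equation}\label{eq:main}
R_T\le\alpha_T\sqrt{2Td\log\Big(1+\frac{TG^2}{\lambda d}\Big)}
+\frac{8\lip\sqrt L\,T\,\|\rb-\tilde\rb\|_{\Hb^{-1}}}{\sqrt m}.
\end{equation}
Moreover, if $\lambda\ge G^2$ or $\alpha_T\ge1$, then $\wb_1,\wb_2,\dots$ may be
produced by an arbitrary rule. On the same event, the right-hand side of
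\eqref{eq:main} then bounds $\sum_t\Delta_t$ for every realization of the noise.
\end{theorem}

The original statement is a special case.

\begin{corollary}[Theorem 4.4 of \citealp{xu}]\label{cor:xu}
In the setting of Theorem~\ref{thm:main}, take any $M>0$ and
$\alpha_t=\nu\sqrt{2(d\log(1+t\log(HK)/\lambda)+\log(1/\delta))}+\lambda^{1/2}M$.
With probability at least $1-\delta$,
\[
R_T\le C_1\alpha_T\sqrt{Td\log\Big(1+\frac{TG^2}{\lambda d}\Big)}
+\frac{C_2\lip L^3d^{5/2}T\sqrt{\log m\log(\frac1\delta)\log(\frac{TK}\delta)}\,
\|\rb-\tilde\rb\|_{\Hb^{-1}}}{m^{1/6}} .
\]
\end{corollary}

Indeed, $\alpha_t$ is increasing, and comparing terms gives $C_1=\sqrt2$ and
$C_2=8$.\footnote{As usual, and as in the original proof, the factor
$\log(1/\delta)$ is understood to be bounded away from zero. Read literally, the
comparison needs only $\log(1/\delta)\ge m^{-2/3}$. This is automatic for
$\delta\le0.95$, and holds for any other $\delta$ once $m$ is large.
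Theorem~\ref{thm:main} has no such proviso.} The original hypotheses on the step
size and on the unknown output weight, $\|\btheta^*\|_2\le M$, are not needed.

\begin{remark}\label{rem:rate}
\citet{xu} infer $\tilde O(\sqrt T)$ regret when
$\|\rb-\tilde\rb\|_{\Hb^{-1}}=O(1)$ by taking $m\ge T^3$ with $\lip$ fixed.
Lemma~\ref{lem:lip} shows that $\lip$ cannot stay fixed, and the inferred rate
can in fact fail. Take two distinct positive vectors $\xb,\xb'$ satisfying
Assumption~\ref{as:x}. Place the features of arm 1 close to $\xb$ and those of
arm 2 close to $\xb'$, with no two parallel, so that Assumption~\ref{as:ntk}
holds \citep[Section~4]{zhou}. Let $\rb$ be the column of $\Hb/(L+2)$ indexed by
$\xb_{1,2}$. By continuity of the kernel, arm 2 is better in every round by a
margin independent of $T$. By Lemma~\ref{lem:still}, $\tilde\rb=\zero$, so
$\|\rb-\tilde\rb\|_{\Hb^{-1}}\le1$ by \eqref{eq:diag}. The same lemma shows that
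the arms always tie in \eqref{eq:ucb}. If ties go to the first arm or are broken
uniformly, then $R_T=\Omega(T)$ at every width.
\end{remark}

\begin{remark}\label{rem:conv}
Two conventions deserve comment. First, the last preactivation vanishes at
$\wb^{(0)}$, so $\gb$ is proportional to $\dot\sigma(0)$, which \citet{xu} leave
unspecified. Any value $c\in(0,1]$ works, with $8/c$ in place of $8$. The value
$0$ must be excluded: it makes $\gb$ vanish, and the example above then refutes
the theorem. Second, their proof uses $\btheta^{*\top}\bphi_{t,k}$ for
$\tilde r_{t,k}$, while their statement uses $\btheta_{t-1}^\top\bphi_{t,k}$.
The two agree for Neural-LinUCB by Lemma~\ref{lem:still}, so
Corollary~\ref{cor:xu} holds under either reading.
\end{remark}

\begin{remark}
Our proof also bypasses a gap. Lemma~A.5 of \citet{xu} asserts that
$\|(\lambda\Ib+\sum_{s\le t}\bphi_s\bphi_s^\top)^{-1}\sum_{s\le t}\bphi_s\zeta_s\|_2\le2d$
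for bounded $\bphi_s$ and $|\zeta_s|\le1$. For $d=\lambda=\zeta_s=1$ and
$\bphi_1=\dots=\bphi_t=t^{-1/2}$, the left-hand side equals $\sqrt t/2$.
\end{remark}

\section{Conclusions}

The regret theorem for Neural-LinUCB follows from a deterministic inequality for
the UCB rule and a lower bound on $\lip$. Neither requires the theory of
overparameterized training. The short proof also shows what the theorem leaves
open: a sublinear guarantee needs a training rule whose prediction errors can be
proved small.

\appendix

\section{Proof of the Main Theory}

We use three lemmas, all proved in Appendix~\ref{sec:lemmas}. The first is the
only probabilistic step.

\begin{lemma}\label{lem:lip}
Let Assumptions \ref{as:x} and \ref{as:ntk} hold and let $m\ge80L/\delta$. With
probability at least $1-\delta$, every $\lip$ satisfying
Assumption~\ref{as:lip} is at least $\sqrt m/4$.
\end{lemma}

The second bounds the exploration widths
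$u_t=\|\bphi_{t,a_t}\|_{\Ab_{t-1}^{-1}}$.

\begin{lemma}[\citealp{abbasi}, Lemmas 10 and 11]\label{lem:pot}
For every $\lambda>0$,
\[
\sum_{t=1}^T\min\{1,u_t^2\}\le2d\log\Big(1+\frac{TG^2}{\lambda d}\Big).
\]
\end{lemma}

The original proof applies this lemma under the condition
$\lambda\ge\max\{1,G^2\}$, which the original theorem does not list. The third
lemma lets us omit that condition. It also shows that the right-hand side of
\eqref{eq:main} does not depend on the noise. The last part of
Theorem~\ref{thm:main} does not use it.

\begin{lemma}\label{lem:still}
Under Assumption~\ref{as:x}, Neural-LinUCB trained on \eqref{eq:loss} has
$\wb_t=\wb^{(0)}$ and $\bphi_{t,k}=\zero$ for all $t$ and $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the initialization and the noise, and write
$\cE=\|\rb-\tilde\rb\|_{\Hb^{-1}}$. Let $\eb_i$ be the coordinate vector of an
index $i=(t,k)$. By Cauchy--Schwarz and \eqref{eq:diag},
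\[
|r_{t,k}-\tilde r_{t,k}|\le\|\eb_i\|_{\Hb}\,\|\rb-\tilde\rb\|_{\Hb^{-1}}
\le\sqrt L\,\cE .
\]
The bonus of arm $a_t^*$ in \eqref{eq:ucb} is nonnegative, so
$\tilde r_{t,a_t^*}\le\tilde r_{t,a_t}+\alpha_tu_t$. Therefore
\[
\Delta_t\le\alpha_Tu_t+2\sqrt L\,\cE .
\]
In each case of the theorem we may replace $u_t$ here by $\min\{1,u_t\}$. If
$\lambda\ge G^2$, then $u_t\le1$. If $\alpha_T\ge1$, then
$\Delta_t\le1\le\alpha_T$. For training on \eqref{eq:loss},
Lemma~\ref{lem:still} gives $u_t=0$. Summing over $t$ and applying
Cauchy--Schwarz and Lemma~\ref{lem:pot}, we obtain
\begin{equation}\label{eq:det}
\sum_{t=1}^T\Delta_t\le
\alpha_T\sqrt{2Td\log\Big(1+\frac{TG^2}{\lambda d}\Big)}+2\sqrt L\,T\cE .
\end{equation}
The event of Lemma~\ref{lem:lip} depends only on $\wb^{(0)}$, and on it
$2\le8\lip/\sqrt m$. Hence the right-hand side of \eqref{eq:main} bounds
$\sum_t\Delta_t$ for every realization of the noise. For training on
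\eqref{eq:loss}, $\tilde\rb$ is nonrandom by Lemma~\ref{lem:still}, and taking
the expectation over the noise gives \eqref{eq:main}.
\end{proof}

\section{Proof of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:lip}}

The gradient in the first layer is a rank-one matrix $\cb\xb^\top$. We show that
$\lip\ge\|\cb\|_2/2$, and then that $\|\cb\|_2^2$ concentrates around $m$.

\begin{proof}
\emph{Step 1: reduction to one input.} Among any three unit vectors, two have
inner product at least $-1/2$, because their sum has nonnegative squared norm.
So if $TK\ge3$, we can fix feature vectors $\xb\ne\xb'$ with
$\rho=\xb^\top\xb'\ge-1/2$. The case $TK=2$ is treated at the end.

Write $\xb=(\hb_0;\hb_0)$. For $l\in[L-1]$, define the activations, gates and
Jacobians of one half of the network by
\[
\hb_l=\sigma(\Ub_l\hb_{l-1}),\qquad
\Db_l=\diag\big(\dot\sigma(\Ub_l\hb_{l-1})\big),\qquad
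\Jb_1=\Db_1,\quad \Jb_l=\Db_l\Ub_l\Jb_{l-1}\ \ (l\ge2).
\]
Let $\vb^\top$ be the first row of $\Vb$, and let $\yb=\Jb_{L-1}^\top\vb$. By
the chain rule, the gradient of the first coordinate of $\bphi(\xb;\cdot)$ with
respect to $\Wb_1$, at $\wb^{(0)}$, is $\cb\xb^\top$ with
$\cb=\sqrt m\,(\yb;-\yb)$. Let $\cb'\xb'^\top$ be the same gradient at $\xb'$.
The entries of $\cb\xb^\top-\cb'\xb'^\top$ all lie in the first row of
$\gb(\xb)-\gb(\xb')$. Projecting away from $\xb'$ therefore gives
\[
\lip\sqrt{2(1-\rho)}\ \ge\ \|\gb(\xb)-\gb(\xb')\|_2
\ \ge\ \big\|(\cb\xb^\top-\cb'\xb'^\top)(\Ib-\xb'\xb'^\top)\big\|_F
\ =\ \|\cb\|_2\sqrt{1-\rho^2}.
\]
Since $-1/2\le\rho<1$, we get $\lip\ge\|\cb\|_2\sqrt{(1+\rho)/2}\ge\|\cb\|_2/2$.

\emph{Step 2: the gates may be taken to be independent fair coins.} Let
$\bGamma_l=\Jb_l^\top\Jb_l$. The diagonal entries of $\bGamma_1=\Db_1$ are
independent fair $\{0,1\}$ coins. For $l\ge2$, condition on
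$\Ub_1,\dots,\Ub_{l-1}$ and let $\ub_i^\top$ be the rows of $\Ub_l$. Then
\[
\bGamma_l=\sum_{i=1}^{m/2}(\Db_l)_{ii}\,\zb_i\zb_i^\top,\qquad
\zb_i=\Jb_{l-1}^\top\ub_i\ \overset{\text{i.i.d.}}{\sim}\
N\big(\zero,\tfrac4m\bGamma_{l-1}\big).
\]
If $\hb_{l-1}\ne\zero$, the symmetry $\ub_i\mapsto-\ub_i$ fixes
$\zb_i\zb_i^\top$ and almost surely flips $(\Db_l)_{ii}$. So this gate is a fair
coin independent of $\zb_i\zb_i^\top$. If $\hb_{l-1}=\zero$, the first layer $j$
with $\hb_j=\zero$ almost surely has $\Db_j=\zero$. Then $\Jb_{l-1}=\zero$ and
the gates play no role. Thus $(\bGamma_l)$ is the same Markov chain as it would
be if all gates were fair coins independent of everything else. Given
$\Ub_1,\dots,\Ub_{L-1}$, we have $\yb\sim N(\zero,\frac2m\bGamma_{L-1})$. So
this replacement preserves the law of $\yb$.

\emph{Step 3: a variance computation.} With independent gates, read
\[
\yb^\top=(\vb^\top\Db_{L-1})(\Ub_{L-1}\Db_{L-2})\cdots(\Ub_2\Db_1)
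\]
from left to right. Let $Z=\frac4m\sum_{i=1}^{m/2}\epsilon_i\gamma_i^2$, with
independent fair coins $\epsilon_i$ and standard Gaussians $\gamma_i$. It has
mean $1$ and variance $\frac{16}{m^2}\cdot\frac m2\cdot\frac54=\frac{10}m$. The
first factor has squared norm distributed as $Z/2$. Each later factor multiplies
the squared norm by an independent copy of $Z$. Hence
$\|\cb\|_2^2/m=2\|\yb\|_2^2$ is distributed as a product of $L-1$ independent
copies of $Z$. Its mean is $1$, and its variance is
\[
(1+10/m)^{L-1}-1\le e^{10L/m}-1\le20L/m .
\]
By Chebyshev's inequality, $\|\cb\|_2^2\ge m/2$ with probability at least
$1-80L/m\ge1-\delta$. On this event $\lip\ge\sqrt{m/8}\ge\sqrt m/4$.

\emph{The remaining case.} Suppose $T=1$, $K=2$ and $\rho<-1/2$. Instead of
projecting, keep only the rows of $\Wb_1$ that are active at $\xb$ and inactive
at $\xb'$. On these rows $\cb'$ vanishes, so the restricted $\cb$ again
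satisfies $2\lip\ge\|\cb\|_2$. The coins in $\Jb_1$ now have bias
$\arccos(\rho)/(2\pi)\ge1/3$. So one factor in Step~3 has mean $\mu\ge2/3$ and
variance at most $16\mu^2/m$. The product divided by $\mu$ still has variance at
most $e^{10L/m}-1$, and we obtain $\lip\ge\sqrt{m/12}\ge\sqrt m/4$ with the same
probability.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pot}}

\begin{proof}
We have $\det\Ab_t=(1+u_t^2)\det\Ab_{t-1}$, and $\min\{1,s\}\le2\log(1+s)$ for
$s\ge0$. So the sum is at most $2\log(\det\Ab_T/\lambda^d)$. By the AM--GM
inequality, $\det\Ab_T\le(\operatorname{tr}\Ab_T/d)^d\le(\lambda+TG^2/d)^d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:still}}

\begin{proof}
Suppose $\wb_0=\dots=\wb_{t-1}=\wb^{(0)}$. For $1\le i\le t$,
Assumption~\ref{as:x} gives $\bphi_{i,k}=\zero$, so $\bbb_i=\zero$ and
$\btheta_i=\zero$. If $t=qH$, the loss \eqref{eq:loss} is then constant in
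$\wb$, and gradient descent returns $\wb^{(0)}$. Otherwise $\wb_t=\wb_{t-1}$.
The lemma follows by induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Allen-Zhu et~al.(2019)]{allenzhu}
Z.~Allen-Zhu, Y.~Li and Z.~Song.
A convergence theory for deep learning via over-parameterization.
\emph{ICML}, 2019.

\bibitem[Arora et~al.(2019)]{arora}
S.~Arora, S.~S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang.
On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.

\bibitem[Bui et~al.(2025)]{bui}
H.~M.~Bui, E.~Mallada and A.~Liu.
Variance-aware linear UCB with deep representation for neural contextual
bandits. \emph{AISTATS}, 2025. arXiv:2411.05979.

\bibitem[Cao and Gu(2019)]{cao}
Y.~Cao and Q.~Gu.
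Generalization bounds of stochastic gradient descent for wide and deep neural
networks. \emph{NeurIPS}, 2019.

\bibitem[Chu et~al.(2011)]{chu}
W.~Chu, L.~Li, L.~Reyzin and R.~Schapire.
Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.

\bibitem[Deb et~al.(2024)]{deb}
R.~Deb, Y.~Ban, S.~Zuo, J.~He and A.~Banerjee.
Contextual bandits with online neural regression. \emph{ICLR}, 2024.
arXiv:2312.07145.

\bibitem[Hanin and Nica(2020)]{hanin}
B.~Hanin and M.~Nica.
Products of many large random matrices and gradients in deep neural networks.
\emph{Communications in Mathematical Physics}, 376, 2020. arXiv:1812.05994.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel and C.~Hongler.
Neural tangent kernel: convergence and generalization in neural networks.
\emph{NeurIPS}, 2018.

\bibitem[Oh et~al.(2025)]{oh}
Y.~Oh, J.~Park and T.~Paik.
Neural variance-aware dueling bandits with deep representation and shallow
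exploration. arXiv:2506.01250, 2025.

\bibitem[Riquelme et~al.(2018)]{riquelme}
C.~Riquelme, G.~Tucker and J.~Snoek.
Deep Bayesian bandits showdown. \emph{ICLR}, 2018.

\bibitem[Xu et~al.(2020)]{xu}
P.~Xu, Z.~Wen, H.~Zhao and Q.~Gu.
Neural contextual bandits with deep representation and shallow exploration.
arXiv:2012.01780, 2020. Conference version in \emph{ICLR}, 2022.

\bibitem[Zhou et~al.(2020)]{zhou}
D.~Zhou, L.~Li and Q.~Gu.
Neural contextual bandits with UCB-based exploration. \emph{ICML}, 2020.
arXiv:1911.04462.

\end{thebibliography}
\end{document}
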